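\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for finite approximations of Gaussian ensembles in Bayesian input design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ensemble input design penalizes the state energy averaged over a Gaussian prior. We ask how many atoms are needed to reproduce this average within $\varepsilon\le1$, uniformly over bounded inputs, on a horizon $T\ge1$. Let $d=T^2+L/\log(2+L/T^2)$, with $L=\log(1/\varepsilon)$. For linear systems that are affine in $p$ parameters, $O(d^{\min(p,2)})$ atoms suffice, with constants depending on the system and the prior. This is optimal: a scalar system needs order $d$ atoms, and an oscillator with uncertain damping and frequency needs order $d^2$. For deterministic reduced models of these systems, the worst-case dimension has order $d$, even if nonlinear models are allowed. A planar nonlinear system needs order $d^p$ atoms. Finally, let a single parameter enter a linear drift through a rank-one matrix that has nonzero trace and does not annihilate the known input matrix. Then, for fixed $\varepsilon$ and large $T$, the number of atoms is asymptotic to $\sigma^2T^2/2$, where $\sigma^2$ is the variance of the trace of the drift.
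\end{abstract}
\end{frontmatter}

\section{Introduction}

An identification experiment should be informative without driving the plant far from rest, and its input has to be chosen before the parameters of the plant are known. \citet{SS} treat this difficulty by penalizing a linear measure of information with the state energy, averaged over a Gaussian prior. The design then becomes an optimal control problem for a continuum of systems that share one input.

That paper offers two ways back to finite dimension. If only the input matrix is uncertain, the averaged cost is exactly the cost of a larger deterministic system (Remark~2.4 there). In general, and in particular for linear systems with an uncertain drift (Proposition~4.6), the prior is replaced by measures with finitely many atoms, whose costs converge uniformly over the inputs (Lemma~4.7). This approximation underlies both the maximum principle and a numerical method in that paper. No rate is given, and the first reduction is not pursued for uncertain drifts.

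Convergence of finite ensembles is studied by \citet{PRG}, \citet{PPF} and \citet{Sc}. For $N$ independent samples, \citet{MM} and \citet{AMS} obtain rates of order $N^{-1/2}$. The latter work assumes a Lipschitz bound that is uniform in the parameter, which a Gaussian drift does not satisfy. \citet{CB} give algebraic rates for polynomial chaos models of a feedback LQR cost with a uniformly distributed parameter. These results analyze particular schemes, and leave open what the best one can do. The closest two-sided estimates that we know are those of \citet{MWY}, for the different problem of approximating one-dimensional Gaussian mixtures by finite ones.

We determine here how far each of the two reductions can be pushed, jointly in the horizon and the accuracy. For linear systems with affine parameter dependence, two parameters are already as hard as any fixed number of them. In the worst case, the best finite ensemble is quadratically larger than the best deterministic model. For nonlinear systems the exponent can grow with every parameter. For a rank-one uncertainty such as an unknown damping coefficient, we also find the exact threshold between exponentially large and exponentially small errors.

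Several of our tools are classical. The upper bounds match moments through the Richter--Tchakaloff theorem. Testing a cubature rule on the square of a polynomial that vanishes at its nodes is standard \citep{St}, and \citet{MWY} use a related argument on moment matrices. The use of the Borsuk--Ulam theorem comes from nonlinear widths \citep{DHM}. Blaschke products govern optimal quadrature in Hardy spaces \citep{AB}, and equilibrium measures in external fields govern rational approximation \citep{GR}.

\section{Approximation problem}

\subsection{Setting}

Let $\mu$ be a Gaussian distribution on $\R^p$ with positive definite covariance. Let $T\ge1$, and let $\U$ be the set of measurable maps $u\colon[0,T]\to[-1,1]^m$. We consider on $\R^n$ the system
\begin{equation}\label{E:sys}
\dot x=A^\theta x+B^\theta u,\qquad x(0)=0,
\end{equation}
where $A^\theta=A_0+\sum_i\theta_iA_i$ and $B^\theta=B_0+\sum_i\theta_iB_i$. Denoting the solution by $x_u^\theta$, we set, for a measure $\nu$,
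\[
Q^\theta(u)=\int_0^T|x_u^\theta(t)|^2\diff t,\qquad
Q_\nu(u)=\int Q^\theta(u)\diff\nu(\theta).
\]
Given a function $\psi$ and $\alpha>0$, the design problem of \citet[Section~4]{SS} is to minimize $\J_\mu$ over $\U$, where
\[
\J_\nu(u)=-\langle\psi,u\rangle_{L^2}+\alpha Q_\nu(u).
\]

\subsection{Size of an approximation}

A functional $\tilde Q$ is \emph{$\varepsilon$-accurate} if $\sup_\U|\tilde Q-Q_\mu|\le\varepsilon$. This is the quantitative form of \citet[Lemma~4.7(3)]{SS}. It ensures that a design computed from $\tilde Q$ is $2\alpha\varepsilon$-optimal for every $\psi$.

Let $N(T,\varepsilon)$ be the least number of atoms of a probability measure $\nu$ for which $Q_\nu$ is $\varepsilon$-accurate. Let $R(T,\varepsilon)$ be the least dimension $r\ge1$ of an $\varepsilon$-accurate \emph{deterministic model}
\begin{gather*}
\dot z=g(t,z,u),\qquad z(0)=z_0\in\R^r,\\
\tilde Q(u)=\int_0^Tg_0(t,z,u)\diff t+g_1(z(T)).
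\end{gather*}
Here $g,g_0,g_1$ are continuous, $g$ is locally Lipschitz in $z$, and solutions exist on $[0,T]$ for all $u\in\U$. Atoms, weights and models may depend on the system, on $T$ and on $\varepsilon$.

\textit{Notation.} Positive constants $c,C$ may change from line to line. They may depend on the system and the prior, hence on $p$, but not on $T,\varepsilon,u$ or $\nu$. For $0<\varepsilon\le1$, we set
\[
L=\log\frac1\varepsilon,\qquad d=T^2+\frac{L}{\log(2+L/T^2)}.
\]

\begin{theorem}\label{T:main}
Let $T\ge1$ and $0<\varepsilon\le1$.
\begin{enumerate}[label=(\roman*)]
\item Every system \eqref{E:sys} satisfies
\[
N(T,\varepsilon)\le Cd^{\min(p,2)},\qquad R(T,\varepsilon)\le Cd.
\]
\item The scalar system $\dot x=\theta x+u$ satisfies $N(T,\varepsilon)\ge cd$ and $R(T,\varepsilon)\ge cd$.
\item The oscillator
\begin{equation}\label{E:osc}
\dot x=\begin{pmatrix}\theta_1&-\theta_2\\ \theta_2&\theta_1\end{pmatrix}x
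+\begin{pmatrix}1\\0\end{pmatrix}u
\end{equation}
satisfies $N(T,\varepsilon)\ge cd^2$.
\end{enumerate}
\end{theorem}

At fixed accuracy, the oscillator therefore needs order $T^4$ atoms, whereas a deterministic model of dimension $O(T^2)$ suffices. At fixed horizon, its best error with $N$ atoms is $\exp(-\Theta(\sqrt N\log N))$. Since idle parameters can be added to the examples, (i) is optimal for every $p$.

\begin{remark}
If the drift is known, $Q^\theta$ is quadratic in $\theta$, so any measure with the mean and covariance of $\mu$ is exact. Letting $\varepsilon\to0$ in (ii) shows that no exact finite-dimensional model, linear or not, exists for the simplest uncertain drift.
\end{remark}

The bound $2$ on the exponent does not extend to the nonlinear systems considered by \citet{SS}. Let $\varphi_0,\dots,\varphi_p\colon\R\to[0,1]$ be smooth and attain the value $1$. Let their supports be disjoint compact intervals in $(0,\frac14)$, ordered from left to right. For $\delta>0$, consider the planar system
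\begin{equation}\label{E:nl}
\dot x_1=u,\qquad
\dot x_2=\delta\varphi_0(x_1)+x_2\sum_{i=1}^p\theta_i\varphi_i(x_1),
\end{equation}
with $x(0)=0$, and define $Q^\theta$ and $N(T,\varepsilon)$ as before.

\begin{theorem}\label{T:nl}
System \eqref{E:nl} satisfies $cd^p\le N(T,\varepsilon)\le Cd^p$ for all $T\ge1$ and $0<\varepsilon\le1$. For a given $T$, its cost $Q_\mu$ is convex on $\U$ if $\delta$ is small enough.
\end{theorem}

\section{Orders of magnitude}

The scale $d$ enters through the following computation.

\begin{lemma}\label{L:d}
For each $C_0\ge1$ there are $C,c>0$ such that
\begin{enumerate}[label=(\alph*)]
\item $e^{C_0T^2}(C_0T^2/k)^{k/2}\le\varepsilon$ whenever $k\ge Cd$;
\item $(T^2/(C_0k))^{C_0k}>\varepsilon$ whenever $T^2\le k\le cd$.
\end{enumerate}
\end{lemma}
\begin{pf}
The ratio $d\log(2d/T^2)/(T^2+L)$ is a positive continuous function of $L/T^2\in[0,\infty)$ that tends to $1$ at infinity. It therefore lies between two positive absolute constants. If $k\ge Cd$ and $C\ge2C_0$, then
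\[
\frac k2\log\frac{k}{C_0T^2}\ge\frac{Cd}{2}\log\frac{2d}{T^2},
\]
which exceeds $C_0T^2+L$ for large $C$. This is (a).

If $T^2\le k\le cd$ and $c\le\min(1/3,1/C_0)$, then $d\ge3T^2$, which forces $L\ge T^2$. Moreover $C_0k\log(C_0k/T^2)\le C_0cd\log(2d/T^2)$. This is less than $L$ for small $c$, which gives (b).
\end{pf}

\subsection{Upper bounds}

We use the following theorem \citep{Ri,BT}: given $D$ integrable functions on a probability space, there is a probability measure with at most $D+1$ atoms that gives them the same integrals.

\begin{pf}(Proof of Theorem~\ref{T:main}(i).)
For a large constant $C$, let
\[
b=CT(1+|\theta|),\qquad \Delta_k(\theta)=b^ke^b/k!.
\]
Since $\mu$ is Gaussian, $\E_\mu[b^{2k}]\le(CT^2k)^k$ and $\E_\mu[e^{2b}]\le e^{CT^2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{L:d}(a), there is an integer $k=O(d)$ such that
\begin{equation}\label{E:tail}
2mT^3\,\E_\mu[\Delta_k]\le e^{C_0T^2}(C_0T^2/k)^{k/2}\le\varepsilon.
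\end{equation}

Consider the chain of integrators $\dot\xi_0=u$, $\dot\xi_j=\xi_{j-1}$, started at zero. Then $x_u^\theta=\sum_{j\ge0}(A^\theta)^jB^\theta\xi_j$. Young's inequality gives $\|\xi_j\|_{L^2}\le T^j\|\xi_0\|_{L^2}/j!$. Put $a=1+\|A^\theta\|+\|B^\theta\|$. The series and its partial sums have norm at most $ae^{aT}\|\xi_0\|_{L^2}$, and the sum over $j\ge k$ has norm at most $(aT)^k/k!$ times this bound. Hence, for all $u\in L^2$,
\begin{equation}\label{E:gram}
\Big|Q^\theta(u)-\int_0^T\xi^\top\Gamma(\theta)\xi\diff t\Big|
\le\Delta_k(\theta)\|\xi_0\|_{L^2}^2,
\end{equation}
where $\xi=(\xi_0,\dots,\xi_{k-1})$ and $\Gamma(\theta)$ is the Gram matrix of the columns of $B^\theta,\dots,(A^\theta)^{k-1}B^\theta$.

On $\U$ we have $\|\xi_0\|_{L^2}^2\le mT^3$. The chain $\xi$ with the weight $\E_\mu[\Gamma]$ is thus an $\varepsilon$-accurate model of dimension $mk$. Next, take a probability measure $\nu$ with at most $(mk)^2+2$ atoms that has the same integrals of $\Gamma$ and $\Delta_k$ as $\mu$. By \eqref{E:tail} and \eqref{E:gram}, $Q_\nu$ is $\varepsilon$-accurate. So $N(T,\varepsilon)\le Cd^2$.

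It remains to show that $N(T,\varepsilon)\le Cd^p$. We only use that $\theta\mapsto Q^\theta(u)$ has an entire extension with
\begin{equation}\label{E:entire}
|Q^\theta(u)|\le e^{CT(1+|\theta|)},\qquad\theta\in\mathbb C^p,\ u\in\U.
\end{equation}
Apply Cauchy's estimate to $z\mapsto Q^{z\theta}(u)$ on $|z|=j/b$. It bounds the homogeneous Taylor term of degree $j\ge1$ by $e^b(eb/j)^j\le e^b(eb)^j/j!$. After multiplying the constant in $b$ by $4$, the terms of degree $j\ge k$ sum to at most $\Delta_k(\theta)$ in absolute value. It now suffices to match the integrals of $\Delta_k$ and of the monomials of degree less than $k$. This takes at most $k^p+2$ atoms.
\end{pf}

If only a fixed relative accuracy is required, order $T^2$ atoms suffice for every $p$. Theorem~\ref{T:thr}(i) below shows that this order is also optimal.

\begin{proposition}\label{P:rel}
For every system \eqref{E:sys} and $\delta\in(0,1)$, there is a probability measure $\nu$ with at most $C_\delta T^2$ atoms such that $|Q_\nu-Q_\mu|\le\delta Q_\mu$ on $\U$.
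\end{proposition}
\begin{pf}
We treat all $u\in L^2$. We may assume that $u$ takes values orthogonal to $\bigcap_{i=0}^p\ker B_i$, since the other component has no effect. The identity $B^\theta\xi_0(t)=x(t)-A^\theta\int_0^tx$ gives $\|B^\theta\xi_0\|_{L^2}\le aT\|x\|_{L^2}$. Therefore $Q_\mu(u)\ge cT^{-2}\|\xi_0\|_{L^2}^2$. Taking $\varepsilon=c\delta$ in \eqref{E:tail}, we get $k\le C_\delta T^2$ with $\E_\mu[\Delta_k]\|\xi_0\|_{L^2}^2\le\delta Q_\mu(u)$.

\citet{dCS}, extending \citet{BSS}, prove the following. For finitely many positive semidefinite $D\times D$ matrices $M_i$, there are $y_i\ge0$, of which $O(D/\delta^2)$ are nonzero, such that
\[
\textstyle\sum M_i\preceq\sum y_iM_i\preceq(1+\delta)\sum M_i.
\]
Apply this to the matrices $\nu(\{\theta\})\operatorname{diag}(\Gamma(\theta),\Delta_k(\theta),1)$, where $\nu$ is the measure above that matches $\Gamma$ and $\Delta_k$. The reweighted measure has $O(k/\delta^2)$ atoms and mass in $[1,1+\delta]$. By \eqref{E:gram}, its cost is $(1+O(\delta))Q_\mu$. We conclude by normalizing it and dividing $\delta$ by a constant.
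\end{pf}

\subsection{Lower bounds}

We compare an input with a delayed copy of itself. The difference of their costs is a polynomial in exponentials of $\theta$, times a nonnegative weight. No remainder appears, so no information on the location of the atoms is needed.

For an integer $k\ge1$, let $h=T/(8pk)$. Define $Z(\theta)\in\R^p$ in one of two ways, the second for $p=2$ only:
\begin{equation}\label{E:Z}
Z_i=e^{h\theta_i}-1,\quad\text{or}\quad Z_1+\mathrm iZ_2=e^{h(\theta_1+\mathrm i\theta_2)}-1.
\end{equation}
The principal logarithm inverts $Z$ on $(0,\infty)^p$. Let $\Omega$ be the image of this inverse. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ in each of $p$ variables, and let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$.

\begin{lemma}\label{L:cert}
Fix $c_1,C_1>0$. There are $c,d_0>0$ such that, whenever $d\ge d_0$, some integer $k\ge\max(T,cd)$ has the following property. If $w\ge0$ on $\R^p$ and $w\ge c_1h^3$ on $\Omega$, then every nonzero $P\in\mathcal P_k$ satisfies
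\begin{equation}\label{E:cert}
\int w\,(1+Z_1)^{2k}P(Z)^2\diff\mu>C_1^k\|P\|_1^2\,\varepsilon.
\end{equation}
\end{lemma}
\begin{pf}
Let $\|P\|_1=1$, $k\ge T$ and $s>0$. Then $h\le1$ and $h^3\ge C^{-k}$. Restrict the integral to the part of $\Omega$ where $Z\in[s,2s]^p$. There $|\theta|\le|Z|/h\le Csk/T$, so the density of $\mu$ is at least $ce^{-Cs^2k^2/T^2}$. The Jacobian determinant of $Z$ is at most $(1+3s)^p$.

The coefficients of the orthonormal Legendre polynomials of $[1,2]$ grow at most exponentially with the degree. Expanding $y\mapsto P(sy)$ in their tensor products gives
\[
\int_{[s,2s]^p}P^2\diff Z\ge C^{-k}s^p\min(1,s)^{2pk}.
\]
Also $s/(1+3s)\ge\min(1,s)/4$. The left side of \eqref{E:cert}, divided by $C_1^k$, is thus at least
\begin{equation}\label{E:s}
C_2^{-k}(1+s)^{2k}\min(1,s)^{3pk}e^{-C_2s^2k^2/T^2}
\end{equation}
for some constant $C_2$.

For $k\ge T^2$ and $s=T/\sqrt k$, \eqref{E:s} is at least $(T^2/(C_0k))^{C_0k}$ for some $C_0\ge1$. Let $c_2$ be the corresponding constant of Lemma~\ref{L:d}(b). If $c_2d\ge2T^2$, then $k=\lfloor c_2d\rfloor$ works.

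Otherwise $T^2>c_2d/2$. Fix $s\ge1$ with $(1+s)^2\ge2eC_2$, and take $k=\lfloor T^2/(C_2s^2)\rfloor$. For $d_0$ large we have $k\ge\max(T,cd)$, and \eqref{E:s} is at least $2^k>\varepsilon$.
\end{pf}

Since $N,R\ge1$, the lower bounds are trivial for $d<d_0$. In the next two proofs we assume $d\ge d_0$, and take $k$ from Lemma~\ref{L:cert} with $C_1=2\cdot4^p$.

\begin{pf}(Proof of Theorem~\ref{T:main}(ii) and (iii).)
Both systems read $\dot x=\lambda x+u$ with $u$ real. In (ii), $\lambda=\theta$. In (iii), $x\in\mathbb C$ and $\lambda=\theta_1+\mathrm i\theta_2$, and we use the second choice in \eqref{E:Z}. Let $\zeta=e^{h\lambda}$.

Let $q(\zeta)=\sum_{j=0}^{6k}q_j\zeta^j$ with $q_j\in[-1,1]$. Let $u_q$ be equal to $q_j$ on $[T-(j+2)h,T-(j+1)h)$ and to zero elsewhere. These intervals lie in $[0,T-h]$. Let $S$ delay an input by $h$, filling in with zero. By time invariance, $Q^\theta(u_q)-Q^\theta(Su_q)$ is the energy of $x_{u_q}^\theta$ on $[T-h,T]$, where the input vanishes. Hence
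\begin{gather}
Q^\theta(u_q)-Q^\theta(Su_q)=w(\theta)|q(\zeta)|^2,\label{E:delay}\\
w=\Big|\int_0^he^{\lambda t}\diff t\Big|^2\int_0^he^{2t\re\lambda}\diff t.\notag
\end{gather}
On $\Omega$ we have $\re\lambda>0$ and $h|\lambda|\le|\zeta-1|$, so $w\ge h^3$.

\emph{Atoms.} Let $\nu$ have $N\le k^p/2$ atoms, and suppose that $Q_\nu$ is $\varepsilon$-accurate. Using $q=\zeta^j$ and $q=\zeta^j\pm\zeta^l$, $j\ne l$, in \eqref{E:delay}, we get
\begin{equation}\label{E:mom}
\Big|\int w\re(\zeta^j\bar\zeta^l)\diff(\mu-\nu)\Big|\le2\varepsilon,\qquad0\le j,l\le6k.
\end{equation}
Choose $P\in\mathcal P_k$ with $\|P\|_1=1$ such that $P(Z)$ vanishes at every atom. For $p=2$, require in addition that $P$ be even in $Z_2$. This is possible because the space of candidates has dimension $k+1$ for $p=1$, and $(k+1)(\lfloor k/2\rfloor+1)>k^2/2$ for $p=2$.

Substitute $Z_1=(\zeta+\bar\zeta)/2-1$ and $Z_2^2=-(\zeta-\bar\zeta)^2/4$ in $(1+Z_1)^{2k}P(Z)^2$. This gives a combination of the $\zeta^j\bar\zeta^l$, $j+l\le6k$, with real coefficients whose absolute values sum to at most $4^k$. It is real-valued and vanishes at the atoms. By \eqref{E:mom}, the left side of \eqref{E:cert} is at most $2\cdot4^k\varepsilon$, a contradiction. Thus $N(T,\varepsilon)>k^p/2$.

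\emph{Models.} Suppose that the scalar system has an $\varepsilon$-accurate model of dimension $r\le k/2$. Let $q$ range over the polynomials of degree at most $k$ whose coefficient vector lies on the unit sphere of $\R^{k+1}$. Put $t_*=T-(k+2)h$. The input $v_q=u_{\zeta^{2k}q}$ vanishes after $t_*$, and $u_q$ vanishes before $t_*$. The states of the model define a continuous map
\[
q\longmapsto\big(z_{v_q}(t_*),\,z_{Sv_q}(t_*+h)\big)\in\R^{2r}.
\]
By the Borsuk--Ulam theorem, it takes the same value at some pair $q,-q$. For this $q$ and a functional $F$, let
\[
\mathcal DF=\sum_{a,b=\pm1}ab\,\big[F(av_q+bu_q)-F(aSv_q+bSu_q)\big].
\]
Under the input $av_q+bu_q$, the cost of the model before $t_*$ depends only on $a$. The state at $t_*$ does not depend on $a$, so the remaining cost depends only on $b$. The same holds for the delayed inputs at $t_*+h$. Hence $\mathcal D\tilde Q=0$, and $|\mathcal DQ_\mu|\le8\varepsilon$.

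On the other hand, \eqref{E:delay} gives $\mathcal DQ_\mu=8\int w\zeta^{2k}q(\zeta)^2\diff\mu$. The polynomial $P(Z)=q(1+Z)$ satisfies $\|P\|_1\ge2^{-k}\|q\|_1\ge2^{-k}$. This contradicts \eqref{E:cert}, so $R(T,\varepsilon)>k/2$.
\end{pf}

\begin{remark}
The signs and the sum of the weights of $\nu$ were not used. The bounds on $N$ in (ii) and (iii) therefore also hold for rules with negative weights, such as sparse grids.
\end{remark}

\subsection{Nonlinear case}

\begin{pf}(Proof of Theorem~\ref{T:nl}.)
We have $|x_1|\le T$ and
\begin{equation}\label{E:x2}
x_2(t)=\delta\int_0^t\varphi_0(x_1(s))\exp\Big(\sum_{i=1}^p\theta_i\int_s^t\varphi_i(x_1)\Big)\diff s.
\end{equation}
So \eqref{E:entire} holds, and the upper bound follows as before.

For the lower bound, take integers $0\le j_i\le4k$. Move $x_1$ from $0$ to $\frac14$ at unit speed, and then hold it there. On the way, for each $i\ge1$, pause for a time $j_ih/2$ at a point where $\varphi_i=1$. The motion ends by time $(1+T)/4\le T-\frac14$. From then on the state is constant, with
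\[
x_2=\delta b_0\exp\sum_{i=1}^p\theta_i\Big(b_i+\frac{j_ih}2\Big),\qquad b_i=\int_\R\varphi_i.
\]
The origin is an equilibrium for $u=0$. Delaying the input by $\frac14$ thus lowers its cost by
\[
\frac1{64}+w\prod_{i=1}^p(1+Z_i)^{j_i},\qquad w=\frac{\delta^2b_0^2}{4}e^{2\sum_{i=1}^pb_i\theta_i},
\]
with the first choice in \eqref{E:Z}. On $\Omega$ we have $w\ge c\ge ch^3$.

Let $\nu$ be a probability measure with $Q_\nu$ $\varepsilon$-accurate. Then $\mu$ and $\nu$ integrate each $w\prod_i(1+Z_i)^{j_i}$ to within $2\varepsilon$ of each other. If $\nu$ has at most $k^p$ atoms, there is $P\in\mathcal P_k$ with $\|P\|_1=1$ such that $P(Z)$ vanishes at all of them. Expanding in the variables $1+Z_i$ bounds the left side of \eqref{E:cert} by $2\cdot4^{pk}\varepsilon$, a contradiction.

For convexity, fix $T$. A segment in $\U$ moves $x_1$ affinely, in some direction $v$. By \eqref{E:x2}, the derivative of order $j\le2$ of $x_2(t)$ along the segment is bounded by $\delta C_Te^{C_T|\theta|}\|v\|_{L^2}^j$, with $C_T$ independent of $\delta$. The second derivative of $Q_\mu$ is then at least $(2-C_T'\delta^2)\|v\|_{L^2}^2$, which is nonnegative for small $\delta$.
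\end{pf}

\section{Threshold for one uncertain coefficient}

\subsection{Threshold statement}

\begin{assumption}\label{A:one}
In \eqref{E:sys}, $p=1$ and $B^\theta=B$ is constant. The matrix $A_1$ has rank one, $\Tr A_1\ne0$ and $A_1B\ne0$.
\end{assumption}

This covers the damped oscillator $\ddot q+\theta\dot q+2q=u$, that is, the numerical example of \citet{SS} with the uncertainty moved from the gain to the damping.

Let $\sigma^2$ be the variance of $\Tr A^\theta$. Let $e_N(T)$ be the infimum of $\sup_\U|Q_\nu-Q_\mu|$ over probability measures with at most $N$ atoms. Let $e_N^+(T)\le e_N(T)$ be the same infimum over nonnegative measures of arbitrary mass. For $0<\kappa<1$, let $K$ be the complete elliptic integral of the first kind with modulus $\kappa$. Let $K'$ and $E'$ be those of the first and second kind with modulus $\sqrt{1-\kappa^2}$. For $\gamma>0$, define
\begin{equation}\label{E:Lambda}
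\Lambda(\gamma)=\sup_{0<\kappa<1}\frac1{K'}\Big(\frac{\pi^2}{2E'}-2\pi\gamma K\Big).
\end{equation}
The function $\Lambda$ is finite and convex, hence continuous. We have $K>\pi/2$ and $E'>1$, while $(K,E',K')\to(\pi/2,1,\infty)$ as $\kappa\to0$. It follows that $\Lambda(\gamma)>0$ for $\gamma<1/2$, and $\Lambda(\gamma)=0$ for $\gamma\ge1/2$.

\begin{theorem}\label{T:thr}
Under Assumption~\ref{A:one}, let $T\to\infty$ and $N/(\sigma T)^2\to\gamma\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma<1/2$, then
\[
e_N(T)\ge e_N^+(T)=e^{(\Lambda(\gamma)+o(1))\sigma^2T^2}.
\]
Moreover, for every probability measure $\nu$ with at most $N$ atoms there is $u\in\U$ such that, uniformly in $\nu$,
\begin{equation}\label{E:bad}
Q_\nu(u)\le e^{CT},\qquad Q_\mu(u)\ge e^{(\Lambda(\gamma)-o(1))\sigma^2T^2}.
\end{equation}
\item If $\gamma>1/2$, there is $c_\gamma>0$ such that $e_N(T)\le e^{-c_\gamma T^2}$ for large $T$.
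\end{enumerate}
In particular, $N(T,\varepsilon)\sim\sigma^2T^2/2$ for every fixed $\varepsilon$.
\end{theorem}

The threshold depends neither on $A_0$ nor on the prior mean, however stable the nominal system is. Below the threshold, the error can reach the computed design.

\begin{corollary}
In case (i), let $\alpha>0$, let $T$ be large, and let $\nu$ be a probability measure with at most $N$ atoms. There is a continuous $\psi$, depending on $\nu$, such that every minimizer of $\J_\mu$ has $Q_\mu\le1$, while every minimizer of $\J_\nu$ has $Q_\mu\ge e^{(\Lambda(\gamma)-o(1))\sigma^2T^2}$.
\end{corollary}
\begin{pf}
Take $u$ from \eqref{E:bad}, and put $M=e^{CT}$, $H=Q_\mu(u)$. Write $Q_\mu(v)=\langle v,\mathcal Kv\rangle$, where $\mathcal K$ is a positive semidefinite integral operator with continuous kernel. Let $\psi=2\alpha M\mathcal Ku/H$. Then $\langle\psi,u\rangle=2\alpha M$, and $\langle\psi,v\rangle\le2\alpha M\sqrt{Q_\mu(v)/H}$ for all $v$.

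If $v$ minimizes $\J_\nu$, then $\langle\psi,v\rangle\ge-\J_\nu(v)\ge-\J_\nu(u)\ge\alpha M$, so $Q_\mu(v)\ge H/4$. If $v$ minimizes $\J_\mu$, then $\J_\mu(v)\le0$, so $Q_\mu(v)\le4M^2/H\le1$.
\end{pf}

\subsection{Two potential estimates}

For $y,s>0$ and a measure $\rho$ on $(0,\infty)$, let
\begin{gather*}
V(y)=y-\frac{y^2}4,\qquad G(y,s)=\log\Big|\frac{y+s}{y-s}\Big|,\\
G^\rho(y)=\int G(y,s)\diff\rho(s).
\end{gather*}
The kernel $G\ge0$ is the Green function of the right half-plane. For $s_1,\dots,s_l>0$, the Blaschke product
\begin{equation}\label{E:Pi}
\Pi(z)=\prod_{j=1}^l\frac{z-s_j}{z+s_j}
\end{equation}
has modulus $1$ on the imaginary axis, and $\log|\Pi(Ty)|=-\sum_jG(y,s_j/T)$.

\begin{lemma}\label{L:omega}
Let $0<a<b$ and $\kappa=a/b$. Then
\[
\mathrm d\omega=\frac b{K'}\frac{\mathrm dy}{\sqrt{(y^2-a^2)(b^2-y^2)}}
\]
is a probability measure on $[a,b]$. It satisfies $G^\omega\le\pi K/K'$ on $(0,\infty)$, with equality on $[a,b]$. Also $\int V\diff\omega\le\pi^2/(4E'K')$, with equality if $b=\pi/E'$.
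\end{lemma}
\begin{pf}
Substitute $y=b\sqrt{1-(1-\kappa^2)\sin^2t}$. The moments of $\omega$ of orders $0,1,2$ are found to be $1$, $\pi b/(2K')$ and $b^2E'/K'$. So $\int V\diff\omega=(\pi b/2-b^2E'/4)/K'$, which gives the last claim.

The function $G^\omega$ is continuous and vanishes at $0$. Substituting $t=y^2$, we find that its derivative at $s\ne a,b$ is
\[
\frac b{K'}\ \mathrm{p.v.}\!\int_{a^2}^{b^2}\frac{\mathrm dt}{(t-s^2)\sqrt{(t-a^2)(b^2-t)}}.
\]
This classical integral equals $\pi/\sqrt{(a^2-s^2)(b^2-s^2)}$ for $s<a$. It vanishes for $a<s<b$ and is negative for $s>b$. Integrating from $0$ to $a$ gives $G^\omega(a)=\pi K/K'$.
\end{pf}

\begin{lemma}\label{L:eq}
Let $\gamma>0$, $0<\eta<1$ and $I=[\eta,6]$. As $T\to\infty$, there are products \eqref{E:Pi} with $l=\lceil\gamma T^2\rceil$ such that
\[
\max_{y\in I}e^{2T^2V(y)}\Pi(Ty)^2\le e^{(\Lambda(\gamma)+o(1))T^2}.
\]
\end{lemma}
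\begin{pf}
We use the Green equilibrium measure of $I$ in the external field $-V/\gamma$ \citep[Section~II.5]{ST}. It is a probability measure $\rho$ on $I$ for which there is a constant $F$ such that $W=V-\gamma G^\rho$ satisfies $W\ge F$ on the support of $\rho$, and $W\le F$ on $I$ outside a set of zero capacity.

The second inequality holds on all of $I$. Indeed, sets of zero capacity are Lebesgue null. The average of $G(\cdot,s)$ over a short subinterval of $I$ with endpoint $y$ is at most $G(y,s)+C$. By dominated convergence, $G^\rho(y)$ is the limit of the averages of $G^\rho$ over such intervals whenever it is finite. If it is infinite, there is nothing to prove.

Thus $W=F$ on the support, and in particular $\rho$ has no atoms. Since $\partial_y^2G=(y-s)^{-2}-(y+s)^{-2}>0$, $W$ is strictly concave on any gap between two points of the support. By monotone convergence it is continuous up to the endpoints of the gap, where it equals $F$. It would then exceed $F$ inside. So the support is an interval $[a,b]$. Integrating $W=F$ against the measure $\omega$ of Lemma~\ref{L:omega} gives
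\[
F=\int V\diff\omega-\gamma\pi K/K'\le\Lambda(\gamma)/2.
\]

Choose $\rho_l=\frac1l\sum_{j=1}^l\delta_{y_j}$ on $I$, converging weakly to $\rho$. For the continuous kernel $G_M=\min(G,M)$, we have $G_M^{\rho_l}\to G_M^\rho$ uniformly on $I$. By compactness, $\max_I(V-\gamma G_M^\rho)$ decreases to $F$ as $M\to\infty$. Hence $\limsup_l\max_I(V-\gamma G^{\rho_l})\le F$, and we take $s_j=Ty_j$.
\end{pf}

\subsection{Proof of the threshold}

\begin{pf}(Proof of Theorem~\ref{T:thr}.)
Make an affine change of parameter and the change of time $t\mapsto\sigma t$, which multiplies all costs by $\sigma$. We may then assume $\mu=\mathcal N(0,1)$ and $\Tr A_1=\sigma=1$. Now $A_1$ is a rank-one projection, so $A_1=\operatorname{diag}(1,0,\dots,0)$ in suitable coordinates. In these coordinates the running cost is a quadratic form equivalent to $|x|^2$. Gr\"onwall's inequality for $|x|^2$ shows that the entire functions $f(z)=Q^z(u)$, $u\in\U$, satisfy
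\begin{equation}\label{E:growth}
|f(z)|\le e^{CT+2T\max(\re z,0)},\qquad z\in\mathbb C.
\end{equation}

\emph{Step 1: an input that is harmless at every atom.}
Write $x=(x_1,x')$. Choose a column $\beta=(\beta_1,\beta')$ of $B$ with $\beta_1\ne0$, and use only the corresponding input, denoted by $v$.

We apply analytic perturbation theory to the simple eigenvalue $1$ of $A_1$, perturbed by $A_0/\theta$. It gives $\theta_0$ such that, for $|\theta|\ge\theta_0$, $A^\theta$ has a real eigenvalue $\lambda(\theta)=\theta+O(1)$ with $\mathrm d\lambda/\mathrm d\theta=1+O(\theta^{-2})$, and a left eigenvector $\ell=(1,O(1/\theta))$. We enlarge $\theta_0$ so that $\lambda/\theta\ge1/2$, $|\lambda|\ge1$ and $|\ell\beta|\ge|\beta_1|/2$ there. The coordinate $\phi=\ell x$ satisfies
\begin{equation}\label{E:mode}
\dot\phi=\lambda\phi+\ell\beta\,v,\qquad|\dot x'|\le C(|x'|+|\phi|+|\beta'|).
\end{equation}

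Let $\nu\ge0$ have at most $N$ atoms. Let $\Pi$ be the product \eqref{E:Pi} whose zeros are the numbers $\lambda(\theta)$ for the atoms $\theta\ge\theta_0$. Let $v$ be the real function on $[0,\infty)$ with Laplace transform $\Pi(z)/(z+1)^2$. Inversion along the imaginary axis gives $|v|\le1/2$, so $v$ defines an input $u\in\U$. For $\theta\ge\theta_0$,
\begin{equation}\label{E:phi}
\frac{\phi(t)}{\ell\beta}=\frac{e^{\lambda t}\Pi(\lambda)}{(\lambda+1)^2}-\int_t^\infty e^{\lambda(t-s)}v(s)\diff s.
\end{equation}
The last term is at most $1/(2\lambda)$ in absolute value. Hence $|\phi|\le C/|\theta|$ at the atoms $\theta\ge\theta_0$. The same bound holds for all $\theta\le-\theta_0$, because $\lambda\le\theta/2<0$ there. By \eqref{E:mode}, and by \eqref{E:growth} for $|\theta|<\theta_0$, every atom satisfies
\begin{equation}\label{E:atom}
Q^\theta(u)\le e^{CT}\chi(\theta)^2,\qquad\chi(\theta)=|\beta'|+\frac1{1+|\theta|}.
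\end{equation}
Since $\chi$ is bounded, this gives the first inequality in \eqref{E:bad}.

\emph{Step 2: its Gaussian cost.}
Fix $\kappa\in(0,1)$, $b=\pi/E'$ and $a=\kappa b$. Constants in this step may depend on $\kappa$. Using \eqref{E:phi} for $t\in[T-1,T]$, we get
\[
1+Q^\theta(u)\ge c\,\frac{e^{2\lambda(T-1)}\Pi(\lambda)^2}{(\lambda+1)^4},\qquad\theta\ge\theta_0.
\]
Integrate against $\mu$ and substitute $\lambda(\theta)=Ty$. For large $T$,
\[
1+Q_\mu(u)\ge e^{-CT}\int_a^be^{2T^2V(y)}\Pi(Ty)^2\diff y.
\]
The logarithm of the density of $\omega$ is $\omega$-integrable. Jensen's inequality with respect to $\omega$ and Lemma~\ref{L:omega} give
\[
\log(1+Q_\mu(u))\ge\frac{\pi^2T^2}{2E'K'}-\frac{2\pi NK}{K'}-CT.
\]
As $\kappa$ is arbitrary, this proves \eqref{E:bad}.

Now let $\nu$ have arbitrary mass, and put $\varepsilon=\sup_\U|Q_\nu-Q_\mu|$. Let $u^\flat$ be the input given by $v=\mathbf 1_{[T-1,T]}$. On $[T-1,T]$, its trajectory satisfies
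\[
(t-T+1)\beta=x(t)-A^\theta\int_{T-1}^tx.
\]
This gives $|\beta|\le C(1+|\theta|)\|x\|_{L^2}$. The last $n-1$ rows do not involve $\theta$, and give $|\beta'|\le C\|x\|_{L^2}$. So $\chi(\theta)^2\le CQ^\theta(u^\flat)$. Since $Q_\mu(u^\flat)$ does not depend on $T$, \eqref{E:atom} yields
\[
Q_\mu(u)\le\varepsilon+e^{CT}Q_\nu(u^\flat)\le\varepsilon+e^{CT}(C+\varepsilon).
\]
This proves the lower bound on $e_N^+(T)$.

\emph{Step 3: construction of the atoms.}
Fix $\eta\in(0,1)$, on which constants may now depend. We build one rule for all entire $f$ that satisfy \eqref{E:growth}, by splitting $\mu$ into pieces. The ranges $\theta<-\eta T$ and $\theta>6T$ contribute at most $e^{-cT^2}$ for large $T$, and are dropped.

On each of $[-\eta T,0]$ and $[0,\eta T]$, replace $\mu$ by its Gauss rule with $l_0=\lceil3\eta T^2\rceil$ nodes. These rules are positive, have their nodes in the interval, and are exact in degree less than $2l_0$. Cauchy's estimate on $|z|=e\eta T$ bounds the corresponding Taylor remainder of $f$ on $[-\eta T,\eta T]$ by $2e^{CT+2e\eta T^2-2l_0}$. As $2e<6$, the error is at most $e^{-cT^2}$.

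For the interval $[\eta T,6T]$, take any product \eqref{E:Pi} and put $D(z)=\prod_j(z+s_j)$. The function
\[
g(z)=\frac{e^{-2Tz}f(z)}{(z+1)\Pi(z)^2}
\]
is meromorphic on $\re z\ge0$ and is $O(1/|z|)$ at infinity there. Its principal parts at the $s_j$ sum to $P(z)/\prod_j(z-s_j)^2$, with $\deg P<2l$. The remaining part $\tilde g$ is the Cauchy integral of $g$ along the imaginary axis. On that axis $|g(z)|\le e^{CT}/|z+1|$, so $|\tilde g(\theta)|\le e^{CT}$ for $\theta\ge1$. We obtain
\[
f(\theta)=e^{2T\theta}\frac{(\theta+1)P(\theta)}{D(\theta)^2}+(\theta+1)\tilde g(\theta)e^{2T\theta}\Pi(\theta)^2.
\]
Take the Gauss rule with $l+1$ nodes for the measure $e^{2T\theta}D^{-2}\diff\mu$ on $[\eta T,6T]$, and multiply its weights by $e^{-2T\theta}D^2$. The resulting positive measure does not depend on $f$. It integrates exactly both the first term above and $e^{2T\theta}\Pi^2$.

Let $\nu$ be the sum of the three rules. It has at most $l+2l_0+1$ atoms, and
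\begin{multline}\label{E:quad}
\Big|\int f\diff(\mu-\nu)\Big|\le e^{-cT^2}\\
+e^{CT}\max_{\eta\le y\le6}e^{2T^2V(y)}\Pi(Ty)^2.
\end{multline}

\emph{Step 4: choice of $\Pi$.}
If $\gamma<1/2$, take $\eta<\gamma/7$ and apply Lemma~\ref{L:eq} with $\gamma-7\eta$. For large $T$, $\nu$ has at most $N$ atoms, and \eqref{E:quad} gives $e_N^+(T)\le e^{(\Lambda(\gamma-7\eta)+o(1))T^2}$. Letting $\eta\to0$ completes (i).

If $\gamma>1/2$, choose $\eta$ with $1/2+7\eta<\gamma$. Apply Lemma~\ref{L:eq} with $1/2$, and give the product $\lceil\eta T^2\rceil$ further zeros at $T$. Again $\nu$ has at most $N$ atoms. We have $\Lambda(1/2)=0$, and the maximum of $|y-1|/(y+1)$ on $[\eta,6]$ is less than $1$. So the right side of \eqref{E:quad} is at most $e^{-cT^2}$.

Taking $f=1$ shows that $\nu$ has mass $1+O(e^{-cT^2})$. The rule on $[-\eta T,0]$ has mass close to $1/2$, and we rescale it to make the total mass equal to $1$. Since $|f|\le e^{CT}$ there, this changes the integrals by $O(e^{CT-cT^2})$. This proves (ii).
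\end{pf}

\section{Conclusion}

For linear systems that depend affinely on Gaussian parameters, we determined up to constant factors the worst-case size of the two reductions of \citet{SS}. It is $d^{\min(p,2)}$ for finite ensembles and $d$ for deterministic models. A planar nonlinear system already needs order $d^p$ atoms. Under Assumption~\ref{A:one}, the exact threshold is $\sigma^2T^2/2$.

The lower bounds concern accuracy over all inputs, so a measure tailored to one prescribed $\psi$ may need fewer atoms. We have not determined the leading constant for the oscillator \eqref{E:osc}. We have also not decided whether the exponent $\Lambda(\gamma)$, which is exact for nonnegative weights, is attained by probability measures.

\end{document}
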